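# Optimal Forgetting under Static Memory: An Exact Threshold for Continual Learning of Conflicting Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

When tasks conflict, a continual learner can at best match the Pareto-optimal model that joint training would find in hindsight. The PMF-CL algorithm of Nair, Eryilmaz and Liu matches it for quadratic losses with $O(d^2)$ memory, whatever the number of tasks. For other losses it optimizes quadratic upper bounds (QUBs). If these overstate the curvature by at most a factor $\kappa$, their theorem puts the true forgetting within a factor $\kappa$ of the hindsight optimum.

We determine the best factor that any learner with subexponential memory can guarantee. For arbitrary QUB matrices it is $(\kappa+1)^2/(4\kappa)$. For proportional QUB matrices, which cover all smooth strongly convex losses of condition number at most $\kappa$, it is an explicit smaller number $\rho_\kappa$. It satisfies $\rho_\kappa-1\sim(\kappa-1)^2/12$ as $\kappa\to1$ and $\rho_\kappa\sim\kappa/e^2$ as $\kappa\to\infty$. A new deterministic learner attains every factor above $\rho_\kappa$ with a static memory of only $O(d)$ numbers. Every factor below $\rho_\kappa$ requires $e^{\Omega(d)}$ bits, and requires $\Omega(d^2)$ bits even for linear regression.

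## 1 Introduction

A continual learning (CL) algorithm sees its tasks one at a time and keeps only a summary of those that have passed. If the tasks have different minimizers, some forgetting occurs even with perfect memory. The quantity of interest is therefore the additional forgetting caused by the summary.

Nair, Eryilmaz and Liu (2026) study this problem by treating CL as sequential multi-task learning. Their target is the minimizer of a preference-weighted sum of all task losses seen so far. Their algorithm, PMF-CL, finds it exactly for linear regression with $O(d^2)$ memory (their Theorem 4.2). For a loss with a quadratic upper bound (QUB), it runs the same recursion on the bound, and forgetting is controlled by the value of that surrogate (their Theorems 5.2 and 5.3).

The QUB guarantee loses the full looseness of the surrogate, and their logistic experiment shows a real gap to joint training. We ask how much of this loss is unavoidable, and answer exactly. Table 1 gives the worst-case ratio of true forgetting to hindsight-optimal forgetting.

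| Guarantee | $\kappa\to1$ | $\kappa=2$ | $\kappa=10$ | $\kappa\to\infty$ |
|---|---|---|---|---|
| Implied by Nair et al. | $1+(\kappa-1)$ | $2$ | $10$ | $\kappa$ |
| Arbitrary QUB matrices (Theorem 4.1, optimal) | $1+(\kappa-1)^2/4$ | $1.125$ | $3.025$ | $\kappa/4$ |
| Proportional QUB matrices (Theorem 4.2, optimal) | $1+(\kappa-1)^2/12$ | $\approx1.05$ | $\approx2.02$ | $\kappa/e^2$ |

*Table 1: Forgetting relative to joint training when the QUBs are tight up to a factor $\kappa$.*

Our contributions are as follows.

- **A sharp forgetting bound.** We lower the factor for PMF-CL from $\kappa$ to $(\kappa+1)^2/(4\kappa)$, so the excess forgetting is of second order in the looseness $\kappa-1$. For unrelated QUB matrices, no learner with subexponential memory does better.
- **A learner that forgets less.** For proportional QUB matrices, we attain any factor above a strictly smaller threshold $\rho_\kappa$. The learner stores a constant number of parameter vectors, accepts any task order, and gives its guarantee after every task.
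- **Matching memory bounds.** Any factor below $\rho_\kappa$ requires exponential memory, even for randomized learners with unlimited computation. For linear regression it requires $\Omega(d^2)$ bits, the order at which PMF-CL becomes exact.

Section 2 reviews earlier work, and Section 3 defines the problem and the threshold. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

**Exact retention.** Peng, Giampouras and Vidal (2023) identify what must be stored when the tasks share a minimizer. Nair et al. (2026), the closest work to ours, remove that assumption. Alvarez (2026) shows that a smooth convex residual loss admits an exact continuous state of fixed dimension only when it is polynomial. Other losses therefore call for approximation.

**Approximate retention.** Quadratic penalties are a standard tool in CL (Kirkpatrick et al., 2017). Levinstein et al. (2025) use increasing regularization for jointly realizable regression tasks in random order. Our learner also increases its regularization, for conflicting tasks in arbitrary order. Polynomial statistics, coresets and sketches give small summaries of generalized linear losses, with errors governed by norms of the data (Huggins et al., 2017; Karnin and Liberty, 2019; Shi and Phillips, 2020). They do not cover general smooth losses.

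**Memory lower bounds.** Chen, Papadimitriou and Peng (2022) give lower bounds for CL in a PAC model. Quadratic lower bounds are known for one-round distributed optimization (Arjevani and Shamir, 2015) and for streaming regression (Dagan, Kur and Shamir, 2019). To our knowledge, no earlier work identifies the forgetting factor at which large memory becomes necessary.

**Borrowed ideas.** The number $(\kappa+1)^2/(4\kappa)$ is the constant in Kantorovich's inequality. Deriving tight inequalities through convex conjugates, and building a hard instance from their equality cases, comes from performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017; Drori, 2017). Hiding a vector among nearly orthogonal decoys follows Agarwal and Sharathkumar (2015). Chained forms of such hiding appear in Cormode, Dark and Konrad (2019) and in a recent sharp lower bound for enclosing balls (arXiv:2612.12054).

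## 3 Continual Learning as a Competitive Problem

**Notation.** Task $t$ has a loss $L_t:\mathbb R^d\to\mathbb R$, a minimizer $\theta_t^{\min}$, and a weight $n_t>0$ such as its sample size. The learner has unrestricted access to $L_t$ only while task $t$ is current. Following Nair et al., the forgetting of task $t$ is $F_t=L_t-\min L_t$, and the preferences after $k$ tasks are $\alpha_t^{(k)}=n_t/\sum_{i\le k}n_i$. We write

$$\Phi_k(\theta)=\sum_{t\le k}\alpha_t^{(k)}F_t(\theta).$$

### 3.1 Forgetting Relative to Hindsight

**Definition 3.1 (Competitive forgetting).** A parameter $\theta$ is *$\rho$-competitive* after $k$ tasks if $\Phi_k(\theta)\le\rho\min\Phi_k$.

The case $\rho=1$ is the hindsight Pareto-optimal solution for the true losses. In general, no other parameter reduces the forgetting of every task by more than the factor $\rho$.

**Assumption 3.2 ($\kappa$-tight QUB).** Let $\kappa>1$. Each task comes with a matrix $H_t\succeq0$ such that both

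$$\tfrac12\theta^\top H_t\theta-L_t(\theta)\qquad\text{and}\qquad L_t(\theta)-\tfrac1{2\kappa}\theta^\top H_t\theta$$

are convex. For twice differentiable losses this means $H_t/\kappa\preceq\nabla^2L_t\preceq H_t$.

An upper curvature bound is how Nair et al. obtain their QUBs for smooth and logistic losses. The lower curvature bound is an additional assumption that quantifies tightness. It cannot simply be dropped, because the factor in Theorem 5.1 tends to infinity with $\kappa$.

Put $Q_t(\theta)=\frac12(\theta-\theta_t^{\min})^\top H_t(\theta-\theta_t^{\min})$. Assumption 3.2 gives $Q_t/\kappa\le F_t\le Q_t$. PMF-CL minimizes $\sum_t\alpha_t^{(k)}Q_t$, so the forgetting theorem of Nair et al. shows that it is $\kappa$-competitive.

### 3.2 The Threshold

Throughout,

$$\beta=1-\frac1\kappa,\qquad s=\sqrt\beta,\qquad K_\kappa=\frac{(\kappa+1)^2}{4\kappa}.$$

**Definition 3.3 (Threshold).** Let $\rho_\kappa=1/(1-v^2)$, where $v\in(0,s)$ solves

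$$\Big(\frac{1-v}{1-s}\Big)^{\frac{1-s}2}\Big(\frac{1+v}{1+s}\Big)^{\frac{1+s}2}=\Big(1-\frac{s^2}2\Big)(1+sv).\tag{1}$$

**Lemma 3.4.** Equation (1) has exactly one such solution, and $1<\rho_\kappa<K_\kappa$. Moreover, $\rho_\kappa-1\sim(\kappa-1)^2/12$ as $\kappa\to1$, and $\rho_\kappa\sim\kappa/e^2$ as $\kappa\to\infty$.

The proof is in Appendix A.

## 4 Static-Memory Learners for QUB Losses

### 4.1 Forgetting of PMF-CL

**Theorem 4.1 (Sharp bound for PMF-CL).** Under Assumption 3.2, PMF-CL is $K_\kappa$-competitive after every task. This factor is attained by two tasks in $\mathbb R^2$ whose smallest valid QUB matrices are $H_1=H_2=I$.

The proof is in Appendix B.2.

### 4.2 A Staged Learner

Suppose now that $H_t=h_tH$ for scalars $h_t>0$ and a fixed matrix $H$. With $H=I$, this covers every sequence of smooth strongly convex tasks of condition number at most $\kappa$. Examples are well-conditioned linear regression and $\ell_2$-regularized logistic regression. The true Hessians may vary freely within these bounds. A general $H$ reduces to $H=I$ in the variable $H^{1/2}\theta$, so we take $H=I$.

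Give task $t$ the *mass* $n_th_t$ and the normalized loss $f_t=F_t/h_t$. Lay the tasks end to end as intervals whose lengths are their masses. The learner cuts this axis into stages. A task that crosses a stage boundary is processed once in each stage it meets.

Fix $\rho\in(\rho_\kappa,K_\kappa]$ and an integer $\ell\ge1$. For $0\le i\le\ell$, set

$$\bar C=\sqrt{\frac{\beta\rho}{\rho-1}}>1,\qquad C_i=1+\frac i\ell(\bar C-1),\qquad S_i=\sqrt{C_i^2-\beta}.$$

Starting from $\gamma_0=\sqrt\kappa$, define for $i<\ell$

$$\begin{aligned}
A_i&=\tfrac12\Big[(C_i+1)\tfrac{S_{i+1}}{S_i}-(C_{i+1}-1)\Big],&\gamma_{i+1}&=\gamma_i/A_i,\\
B_i&=\tfrac12\Big[(C_{i+1}-1)-(C_i-1)\tfrac{S_{i+1}}{S_i}\Big],&\delta_i&=2\gamma_i^2B_i/A_i .
\end{aligned}\tag{2}$$

Stage $i<\ell$ has length $\delta_i$, and stage $\ell$ takes the remaining mass. Finally, let

$$W_0=\sum_{i<\ell}\delta_i+\gamma_\ell^2\,\frac{\bar C-\beta}{\bar C+\beta}.$$

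> **Algorithm 1: Staged learner**
>
> 1. Set $m_0=0$.
> 2. For each task met in stage $i$, compute
> $$z=\arg\min_\theta\Big\{f_t(\theta)+\tfrac{C_i-1}2\|\theta\|^2-\langle m_i,\theta\rangle\Big\}.$$
> Maintain the average $\bar z_i$ of these points, weighted by mass within the stage.
> 3. At the end of stage $i<\ell$, set $m_{i+1}=(A_i-B_i)m_i+2B_iC_i\bar z_i$. Discard $m_i$ and $\bar z_i$.
> 4. In stage $\ell$, output
> $$\hat\theta=\frac{\beta m_\ell+\bar C(\bar C-\beta)\bar z_\ell}{\bar C^2-\beta}.$$

Stage 0 averages the task minimizers, so it coincides with PMF-CL. Each later stage fits its tasks with a penalty toward the anchor $m_i/(C_i-1)$. These fits record how a task behaves near the current compromise, which its minimizer alone does not reveal.

### 4.3 Forgetting Analysis

**Theorem 4.2 (Forgetting of the staged learner).** Suppose Assumption 3.2 holds with $H_t=h_tI$. Let $\rho=\rho_\kappa+\varepsilon\le K_\kappa$, where $0<\varepsilon\le1$.

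- **(a)** For a suitable $\ell=O_\kappa(1/\varepsilon)$ we have $W_0<1$, and Algorithm 1 is $\rho$-competitive whenever the total mass lies in $[W_0,1]$. Hence two stored vectors suffice if the total mass is known in advance.
- **(b)** Without any knowledge of future tasks or masses, a deterministic learner is $\rho$-competitive after every task. It stores $O_\kappa(d\,\varepsilon^{-1}\log(2/\varepsilon))$ real numbers.

The proof is in Appendix B.3.

**Remark 4.3 (Precision).** Like Nair et al., we count real numbers in upper bounds. The learner does not exploit unlimited precision. The point $z$ is a $\kappa$-Lipschitz function of $m_i$, and the number of stages does not depend on the stream. Thus rounding errors of norm $\eta$ in the stored vectors move the output after $T$ tasks by $O_{\kappa,\varepsilon}(T\eta)$.

## 5 Memory Required Below the Threshold

A *$b$-bit learner* keeps a state in $\{0,1\}^b$ between tasks. Its update is any measurable function of the state, the whole current task, the task index and a random seed. Its output is a function of the final state and the seed. The seed and the computation are free.

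**Theorem 5.1 (Optimality of the staged learner).** Fix $\kappa>1$ and $1\le\rho<\rho_\kappa$. There are $T\in\mathbb N$ and $c>0$ such that the following holds for all large $d$. Consider streams of $T$ equally weighted tasks that satisfy Assumption 3.2 with $H_t=I$.

- **(a)** A $b$-bit learner that is $\rho$-competitive with probability at least $1/2$ at the end of every such stream has $b\ge e^{cd}$.
- **(b)** If this is required only when all tasks are linear regression problems, then $b\ge cd^2$.

Nair et al. count the coordinates needed to reproduce a regression loss exactly. Part (b) shows that order $d^2$ is also needed by any learner that only has to output a model with forgetting factor below $\rho_\kappa$.

**Theorem 5.2 (Arbitrary QUB matrices).** If the matrices $H_t$ are unrestricted, Theorem 5.1(a) holds for every $1\le\rho<K_\kappa$, with $T=2$.

Both theorems are proved in Appendix C.

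## 6 Conclusion

Under $\kappa$-tight quadratic upper bounds, the optimal forgetting factor for subexponential memory is $K_\kappa$ for arbitrary QUB matrices and $\rho_\kappa<K_\kappa$ for proportional ones. In the second case, memory linear in $d$ approaches the optimum. We have not estimated the constant $c$ in Theorem 5.1 as $\rho\uparrow\rho_\kappa$. It also remains open how the threshold moves from $\rho_\kappa$ to $K_\kappa$ as the matrices $H_t$ become less alike.

## A Analysis of the Threshold

### A.1 Proof of Lemma 3.4

Let $\Lambda(v)$ be the logarithm of the ratio of the left side of (1) to its right side. Differentiation gives

$$\Lambda'(v)=-\frac{v}{\kappa(1-v^2)(1+sv)}<0\qquad(0<v<1).\tag{3}$$

Expanding the logarithms gives

$$\Lambda(0)=\sum_{j\ge2}\Big(\frac1{j2^j}-\frac1{2j(2j-1)}\Big)\beta^j .$$

The coefficients are positive for $j=2,3$ and negative for $j\ge4$, and their sum is $\ln2-\ln2=0$. Comparing each $\beta^j$ with $\beta^3$ shows that $\Lambda(0)>0$.

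Next let $v_K=\beta/(2-\beta)<s$, so that $1/(1-v_K^2)=K_\kappa$. The inequality $\Lambda(v_K)<0$ is equivalent to

$$(1+s)^{-s}<(1-s^2/2)(1-s^2/2+s^3/2).$$

With $a=s/(1+s)$, the left side equals $(1-a)^s$. All nonconstant terms of its binomial series are negative, so it is at most

$$1-sa-\tfrac12s(1-s)a^2-\tfrac16s(1-s)(2-s)a^3.$$

The right side exceeds this expression by

$$\frac{s^4(1-s)(1+s+9s^2+3s^3)}{12(1+s)^3}>0.$$

So $\Lambda$ has a unique root $v$, it lies in $(0,v_K)$, and $1<\rho_\kappa<K_\kappa$.

By (3), the root satisfies

$$\kappa\Lambda(0)=\int_0^v\frac{u\,du}{(1-u^2)(1+su)}.$$

As $\kappa\to1$, the left side is $\beta^2/24+O(\beta^3)$ and the right side is $(\frac12+o(1))\ln\rho_\kappa$. This gives the first asymptotic.

As $\kappa\to\infty$, substituting $1-s=\frac1{2\kappa}+O(\kappa^{-2})$ shows that the left side is $\frac14\ln(4\kappa)-\frac34+o(1)$. In particular $v\to1$. Replacing $s$ by $1$ changes the integral by a factor $1+O(1/\kappa)$, hence by $o(1)$, and turns it into

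$$\frac14\ln\frac{1+v}{1-v}-\frac v{2(1+v)}=\frac14\ln(4\rho_\kappa)-\frac14+o(1).$$

Therefore $\ln\rho_\kappa=\ln\kappa-2+o(1)$. ∎

### A.2 The Limiting Schedule

For $C\ge1$, let $S=\sqrt{C^2-\beta}$ and define

$$\gamma(C)^2=\frac1{S^2}\Big(\frac{C-s}{1-s}\Big)^{\frac{1-s}2}\Big(\frac{C+s}{1+s}\Big)^{\frac{1+s}2},\qquad \tau(C)=\int_1^C\gamma(u)^2\frac{u-\beta}{u^2-\beta}\,du.$$

Then $\gamma(1)=\sqrt\kappa$ and $\gamma'/\gamma=-(C+\beta)/(2S^2)$. For scalars or vectors $p,q$, write

$$U_C=(C-1)p+Sq,\qquad V_C=(C+1)p+Sq.$$

Differentiating the coefficients of $p$ and $q$ gives $(\gamma U_C)'=\frac{\tau'}{2\gamma}V_C$. Since $\gamma(1)U_1=q$, for scalars we obtain

$$\gamma(C)^2U_C^2=q^2+\int_1^CU_uV_u\,\tau'(u)\,du.\tag{4}$$

Subtracting the coefficient of $p^2$ from that of $q^2$ in (4) gives $\gamma^2(2C-1-\beta)=1+\tau/\kappa$. Consequently,

$$\Theta(C):=\tau(C)+\gamma(C)^2\frac{C-\beta}{C+\beta}=\kappa\Big(\frac{2\gamma^2S^2}{C+\beta}-1\Big)=(\kappa+1)e^{\Lambda(s/C)}-\kappa.\tag{5}$$

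Note that $s/\bar C=\sqrt{1-1/\rho}$. Hence $\Theta(\bar C)=1$ when $\rho=\rho_\kappa$. By (3), $\Theta(\bar C)\le1-\Omega_\kappa(\varepsilon)$ when $\rho=\rho_\kappa+\varepsilon\le K_\kappa$.

## B Forgetting Analysis

Call $f$ *normalized* if $\min f=0$ and $f$ satisfies Assumption 3.2 with the matrix $I$. Under Assumption 3.2, $F_t$ is affine and nonnegative along each direction in $\ker H_t$, and hence constant along it. So $F_t$ is a normalized function of $H_t^{1/2}\theta$.

### B.1 A One-Task Inequality

Fix $\rho>1$. For a candidate $x$ and a comparator $w$, define $p,q$ by

$$x=p+\sqrt\rho\,q,\qquad w=p+q/\sqrt\rho.\tag{6}$$

Then, for every $c$,

$$\|x-c\|^2-\rho\|w-c\|^2=(\rho-1)\big(\|q\|^2-\|p-c\|^2\big).\tag{7}$$

For $\lambda\in[0,1]$, put

$$(C,S)=\sqrt{\frac{\beta}{(\rho-1)(\rho-\lambda^2)}}\;\big(\rho-\lambda,\ \sqrt\rho\,(1-\lambda)\big).\tag{8}$$

We have $C^2-S^2=\beta$. As $\lambda$ decreases from $1$ to $0$, the ratio $S/C$ increases from $0$ to $1/\sqrt\rho$, so $C$ increases from $s$ to $\bar C$. Also, for every $z$,

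$$\frac{\beta\,\|\rho(w-z)-\lambda(x-z)\|^2}{\rho-\lambda^2}=(\rho-1)\|C(p-z)+Sq\|^2.\tag{9}$$

**Lemma B.1.** Let $f$ be normalized, let $z$ be any point, and put $g=\nabla f(z)$. For all $x,w$ and all $\lambda\in[0,1]$,

$$2f(x)-2\rho f(w)\le\|x-z+g\|^2-\rho\|w-z+g\|^2+\frac{\beta\,\|\rho(w-z)-\lambda(x-z)\|^2}{\rho-\lambda^2}.\tag{10}$$

If $1\le C\le\bar C$ and $m=(C-1)z+g$, then

$$\frac{2f(x)-2\rho f(w)}{\rho-1}-\|q\|^2\le\big\langle U_C-m,\ V_C-(2Cz-m)\big\rangle.\tag{11}$$

*Proof.* Define $\psi$ by

$$2f(z+u)=\big(2f(z)-\|g\|^2\big)+\|u+g\|^2-2\beta\psi(u).$$

Both $\psi$ and $\frac12\|\cdot\|^2-\psi$ are convex, and both vanish at $0$ together with their gradients. Thus $\psi$ is 1-smooth and $0\le\psi\le\frac12\|\cdot\|^2$.

The conjugate of a convex 1-smooth function is 1-strongly convex. So $\phi=2\psi^*-\|\cdot\|^2$ is convex and nonnegative, with $\phi(0)=0$, and

$$2\psi(u)=\max_y\{2\langle u,y\rangle-\|y\|^2-\phi(y)\}.$$

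Let $y$ attain this maximum for $u=w-z$, and use $\lambda y$ as a test point for $u=x-z$. Since $\phi(\lambda y)\le\lambda\phi(y)\le\rho\phi(y)$,

$$2\rho\psi(w-z)-2\psi(x-z)\le2\langle\rho(w-z)-\lambda(x-z),y\rangle-(\rho-\lambda^2)\|y\|^2.$$

Bound the right side by its maximum over $y$. Finally, $2f(z)-\|g\|^2\ge2f(z-g)\ge0$, and this term enters with the negative coefficient $1-\rho$. This proves (10).

By (7) and (9), the left side of (11) is at most $\|C(p-z)+Sq\|^2-\|p-z+g\|^2$. Factoring this difference of squares gives (11). ∎

### B.2 PMF-CL (Theorem 4.1)

Take $\rho=K_\kappa$ and $\lambda=(\kappa+1)/(2\kappa)$. Then $\rho-\lambda^2=\beta\rho$ and $1+\lambda^2/\rho=2\lambda$. Apply (10) in the variable $H_t^{1/2}\theta$, with $z$ the task minimizer and $g=0$. It simplifies to

$$F_t(x)-K_\kappa F_t(w)\le\lambda\,\langle H_t(x-\theta_t^{\min}),\,x-w\rangle .$$

The output $x$ of PMF-CL satisfies $\sum_t\alpha_t^{(k)}H_t(x-\theta_t^{\min})=0$. Summing gives $\Phi_k(x)\le K_\kappa\Phi_k(w)$ for every $w$.

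For sharpness, let $c_\pm=(\pm1,0)$, and let $Y_\pm$ be the segment from $0$ to $(\mp1,1)$. Take the equally weighted tasks

$$2F_\pm(\theta)=(1-\beta)\|\theta-c_\pm\|^2+\beta\operatorname{dist}(\theta-c_\pm,Y_\pm)^2.$$

They are normalized, because half the squared distance to a closed convex set is convex and 1-smooth. Since $2F_\pm(\theta)/\|\theta\|^2\to1$ at infinity, every valid QUB matrix dominates $I$.

PMF-CL outputs $0$. For $\sigma\in[0,1]$,

$$2F_\pm(0,\sigma)=\frac{1+\sigma^2}\kappa+\frac{\beta(1-\sigma)^2}2.\tag{12}$$

This equals $\frac{\kappa+1}{2\kappa}$ at $\sigma=0$ and $\frac2{\kappa+1}$ at $\sigma=\frac{\kappa-1}{\kappa+1}$. The ratio of the two values is $K_\kappa$. ∎

### B.3 The Staged Learner (Theorem 4.2)

**The schedule.** The ratio $(C-1)/S$ increases with $C$ and is less than $1$, while $(C+1)/S>1$. Hence $A_i,B_i>0$. With $\Delta=(\bar C-1)/\ell$, Taylor expansion of (2) gives

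$$A_i=1+\Delta\frac{C_i+\beta}{2S_i^2}+O_\kappa(\Delta^2),\qquad B_i=\Delta\frac{C_i-\beta}{2S_i^2}+O_\kappa(\Delta^2).$$

Summing $\ln A_i$ gives $\gamma_i=\gamma(C_i)+O_\kappa(1/\ell)$. Summing $\delta_i$ then gives $W_0=\Theta(\bar C)+O_\kappa(1/\ell)$. By Appendix A.2, we can choose $\ell=O_\kappa(1/\varepsilon)$ so that both $1-W_0$ and $\delta_0$ are $\Omega_\kappa(\varepsilon)$.

**An invariant.** Fix any $x,w$. Write $U_i=U_{C_i}$, $V_i=V_{C_i}$ and $\bar m_i=2C_i\bar z_i-m_i$. By (2), $U_{i+1}=A_iU_i+B_iV_i$. The algorithm sets $m_{i+1}=A_im_i+B_i\bar m_i$. Therefore

$$\gamma_{i+1}(U_{i+1}-m_{i+1})=\gamma_i(U_i-m_i)+\frac{\delta_i}{2\gamma_i}(V_i-\bar m_i).$$

Squaring and dropping a nonnegative term gives

$$\gamma_{i+1}^2\|U_{i+1}-m_{i+1}\|^2\ge\gamma_i^2\|U_i-m_i\|^2+\delta_i\langle U_i-m_i,V_i-\bar m_i\rangle.\tag{13}$$

Every point $z$ computed in stage $i$ satisfies $(C_i-1)z+\nabla f_t(z)=m_i$, so (11) applies. Integrate (11) over the mass axis. Then telescope (13), starting from $\gamma_0^2\|U_0-m_0\|^2=\|q\|^2$. If the total mass is $W\in[W_0,1]$ and $\mu=W-\sum_{i<\ell}\delta_i$, the result is

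$$\frac2{\rho-1}\sum_tn_t\big(F_t(x)-\rho F_t(w)\big)+(1-W)\|q\|^2\le\gamma_\ell^2\|U_\ell-m_\ell\|^2+\mu\langle U_\ell-m_\ell,V_\ell-\bar m_\ell\rangle.\tag{14}$$

The vectors $m_i$ and $\bar m_i$ do not depend on $x$ or $w$, so (14) holds for all $x,w$ simultaneously.

**The output.** Since $\bar C=\sqrt\rho\,S_\ell$, equation (6) gives

$$(\bar C+\beta)U_\ell+(\bar C-\beta)V_\ell=2S_\ell^2p+2\bar CS_\ell q=2S_\ell^2x.$$

The output satisfies $(\bar C+\beta)m_\ell+(\bar C-\beta)\bar m_\ell=2S_\ell^2\hat\theta$. So for $x=\hat\theta$ and every $w$,

$$V_\ell-\bar m_\ell=-\frac{\bar C+\beta}{\bar C-\beta}(U_\ell-m_\ell).$$

The right side of (14) becomes

$$\Big(\gamma_\ell^2-\mu\,\frac{\bar C+\beta}{\bar C-\beta}\Big)\|U_\ell-m_\ell\|^2,$$

which is nonpositive because $W\ge W_0$. Since $W\le1$, we get $\Phi_k(\hat\theta)\le\rho\Phi_k(w)$. A known total mass can be rescaled to $1$. This proves (a).

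**Unknown total mass.** For each $j\in\mathbb Z$, consider a copy of Algorithm 1 in which all masses are multiplied by $W_0^j$. When the true total mass is $W$, exactly one copy has $WW_0^j\in(W_0,1]$. We return its output.

Copies with $WW_0^j>1$ are never needed again and are deleted. Copies with $WW_0^j<\delta_0$ are still in stage 0. They all have the same state, namely the weighted mean of the task minimizers, which we store once. A copy gets its own storage when an arriving task takes it beyond stage 0.

The number of separately stored copies is at most

$$1+\frac{\ln(1/\delta_0)}{\ln(1/W_0)}=O_\kappa\big(\varepsilon^{-1}\log(2/\varepsilon)\big),$$

and each holds two vectors. This proves (b). ∎

## C Memory Lower Bounds

We first build a stream of bounded dimension on which beating $\rho_\kappa$ requires moving along one particular coordinate. We then embed it in $\mathbb R^d$ so that a learner with little memory cannot find that coordinate.

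### C.1 An Extremal Stream

A *template of length $T$* lives in a space $\mathbb R^n$ with one distinguished coordinate $\star$. Every other coordinate is *released* at some time in $\{1,\dots,T\}$, and $\star$ is never released. For each $j\le T$, the template specifies a vector $c_j$ supported on the coordinates released by time $j$, and a vector $y_j\ne0$ supported on the remaining coordinates. Put

$$\begin{aligned}
g_j(\theta)&=(1-\beta)\|\theta-c_j\|^2+\beta\operatorname{dist}(\theta-c_j,\mathbb Ry_j)^2,\\
\bar g_j(\theta)&=(1-\beta)\|\theta-c_j\|^2+\beta\|\theta-c_j-y_j\|^2.
\end{aligned}\tag{15}$$

**Lemma C.1.** For every $\rho'<\rho_\kappa$, there are a template and a vector $w$ such that

$$\min_{\theta:\ \theta_\star=0}\ \sum_jg_j(\theta)>\rho'\sum_j\bar g_j(w).$$

*Proof.* Take $\rho=\rho_\kappa$. Let $\bar S=\sqrt{\bar C^2-\beta}$ and $\bar\tau=\tau(\bar C)$. By (5),

$$1-\bar\tau=\gamma(\bar C)^2\,\frac{\bar C-\beta}{\bar C+\beta}>0.\tag{16}$$

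We construct a template in continuous time $t\in[0,1]$ and then discretize it. Let $C_t=\tau^{-1}(\min\{t,\bar\tau\})$ and $S_t=\sqrt{C_t^2-\beta}$. Let $\lambda_t$ correspond to $C_t$ through (8).

**Step 1: the vectors.** The coordinates are the points $r\in[0,\bar\tau]\cup\{\star\}$, with the convention $\star>1$. Coordinate $r$ is released at time $r$. Define functions of $r$ by

$$p\equiv1,\qquad q(r)=-\frac{C_r-1}{S_r}\quad(r\le\bar\tau),\qquad q(\star)=-\frac{\bar S}{\bar C}=-\frac1{\sqrt\rho}.$$

Define $x,w$ by (6). Then $x(\star)=0$ and $w(\star)\ne0$. Set

$$c_t=\mathbf 1_{\{r\le t\}},\qquad y_t=\mathbf 1_{\{r>t\}}\,\frac{\rho w-\lambda_tx}{\rho-\lambda_t^2}.$$

We regard these functions as vectors in $L^2(\nu)$ and define $g_t,\bar g_t$ by (15). The measure $\nu$ has a unit atom at $\star$ and a positive continuous density $\nu(t)$ on $[0,\bar\tau]$, chosen next.

**Step 2: the measure.** We choose $\nu$ so that

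$$\langle x-\lambda_ty_t,\,y_t\rangle=0\qquad\text{for all }t\in[0,1].\tag{17}$$

Let $P_t=C_tp+S_tq$ and $R_t=S_tp+C_tq$. On $\{r>t\}$, equations (6) and (8) show that $y_t$ is a multiple of $P_t$. They also show that $x-\lambda_ty_t=\rho(x-\lambda_tw)/(\rho-\lambda_t^2)$ is a multiple of $R_t$ there. So it suffices that

$$X(t):=\int_{r>t}P_tR_t\,d\nu=0.$$

For $t\ge\bar\tau$ this holds because $R_t(\star)=0$.

On $[0,\bar\tau]$, put $\omega_t=\dot C_t/S_t>0$. Then $\partial_tP_t=\omega_tR_t$ and $\partial_tR_t=\omega_tP_t$. Also $P_t(t)=1$ and $R_t(t)=a_t:=(C_t-\beta)/S_t>0$. With $Y(t)=\int_{r>t}(P_t^2+R_t^2)\,d\nu$, we get the linear system

$$X'=\omega Y-a\nu,\qquad Y'=4\omega X-(1+a^2)\nu,\qquad X(\bar\tau)=0,\quad Y(\bar\tau)=(\beta/\bar C)^2.$$

Choose

$$\nu(t)=\frac{\omega_tY_0(t)}{a_t},\qquad Y_0(t)=(\beta/\bar C)^2\exp\int_t^{\bar\tau}\frac{\omega_u(1+a_u^2)}{a_u}\,du.$$

Then $(0,Y_0)$ solves the system, so $X\equiv0$ by uniqueness. This proves (17). Since $c_t\perp y_t$, the projection of $x-c_t$ onto $\mathbb Ry_t$ is $\lambda_ty_t$.

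**Step 3: the values.** By Step 2, the difference $g_t(x)-\rho\bar g_t(w)$ splits over the coordinates.

A coordinate $r\le t$ contributes $(x-c)^2-\rho(w-c)^2$ with $c=1$. By (7), the choice $c=p=1$ maximizes this expression over $c$, and the value is $(\rho-1)q^2$.

A coordinate $r>t$ contributes

$$x^2-\rho w^2+2\beta y(\rho w-\lambda_tx)-\beta(\rho-\lambda_t^2)y^2$$

with $y=y_t(r)$. This choice maximizes the expression over $y$. By (7) and (9), the value is $(\rho-1)(q^2-p^2+P_t^2)$.

After integration over $t$, coordinate $r$ therefore contributes $(\rho-1)\Psi_r(p(r),q(r))$, where

$$\Psi_r(p,q)=q^2+\int_0^{\min\{r,1\}}\big((C_tp+S_tq)^2-p^2\big)\,dt.$$

For $r\le\bar\tau$, identity (4) gives $\Psi_r=\gamma(C_r)^2\big((C_r-1)p+S_rq\big)^2$. Both this form and its gradient vanish at $(p(r),q(r))$.

At $r=\star$ we have $\bar Cp+\bar Sq=\beta/\bar C$. By (4) and (16),

$$\Psi_\star=\gamma(\bar C)^2(1-\beta/\bar C)^2-(1-\bar\tau)(1-\beta^2/\bar C^2)=0.$$

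Hence $\int_0^1g_t(x)\,dt=\rho\int_0^1\bar g_t(w)\,dt$. This number is positive because $w(\star)\ne0$.

**Step 4: optimality of $x$.** We have $\nabla g_t(x)=2(x-c_t-\beta\lambda_ty_t)$. Its $r$-th coordinate is the partial derivative in $x$ of the contribution in Step 3, with $w$, $c$ and $y$ held fixed. Since $c$ and $y$ are unconstrained maximizers, it is also the partial derivative of the maximized value.

So the $r$-th coordinate of $\int_0^1\nabla g_t(x)\,dt$ is $(\rho-1)\partial_x\Psi_r$, which is zero for $r\le\bar\tau$. By convexity, $x$ minimizes $\int_0^1g_t\,dt$ subject to $\theta(\star)=0$.

**Step 5: discretization.** The maps $t\mapsto c_t$ and $t\mapsto y_t$ are norm-continuous, and $y_t\ne0$. Hence $\frac1T\sum_jg_{j/T}$ converges to $\int_0^1g_t\,dt$ uniformly on bounded sets, and likewise for $\bar g$. The constrained minimizers stay bounded because $g_t(\theta)\ge(1-\beta)\|\theta-c_t\|^2$. So the claimed strict inequality holds in $L^2(\nu)$ for large $T$.

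Restrict the finitely many vectors $w,c_{j/T},y_{j/T}$ to each interval $((i-1)/T,i/T]$. Choose an orthonormal basis for the span of these restrictions, and release it at time $i$. Together with the atom $\star$, these bases give a finite-dimensional template. Restricting $\theta$ to their span can only increase the minimum. ∎

### C.2 Embedding the Stream

Fix a template and let $d\to\infty$. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability.

Let $\Gamma\in\mathbb R^{d\times n}$ have independent standard Gaussian entries, and put $J=\Gamma/\sqrt d$. Then $J^\top J=I+o(1)$. Write $\Gamma_{\le j}$ for the columns released by time $j$, and $\Gamma_{>j}$ for the others.

For each $j$, draw a fresh unit vector $u_j\in\mathbb R^{N_j}$ and a fresh standard Gaussian matrix $G_j'\in\mathbb R^{d\times N_j}$. Set

$$\xi_j=\Gamma y_j/\|y_j\|,\qquad G_j=\xi_ju_j^\top+G_j'(I-u_ju_j^\top).$$

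Given $\Gamma_{\le j}$, the matrix $G_j$ is standard Gaussian and independent of $u_j$, and $G_ju_j=\xi_j$. We use two versions of the construction.

- **Polytopes.** Here $\ln N_j=o(d)$, and $u_j$ is a uniformly random standard basis vector. The set $Y_j$ is the convex hull of $0$ and the columns of $\|y_j\|G_j/\sqrt d$.
- **Subspaces.** Here $N_j=o(d)$, and $u_j$ is uniform on the sphere. The set $Y_j$ is the column space of $G_j$.

Task $j$ has the loss

$$2F_j(\theta)=(1-\beta)\|\theta-Jc_j\|^2+\beta\operatorname{dist}(\theta-Jc_j,Y_j)^2.$$

This loss is normalized and is a function of $(\Gamma_{\le j},G_j)$. In the subspace version it is a positive definite quadratic, and hence a linear regression loss.

We use two standard facts about a standard Gaussian $d\times N$ matrix $G$ with $N\le d$ (Davidson and Szarek, 2001):

$$\mathbb E\,\sigma_{\min}(G)\ge\sqrt d-\sqrt N,\qquad \Pr\big[\sigma_{\min}(G)\le\sqrt d-\sqrt N-t\big]\le e^{-t^2/2}.\tag{18}$$

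**Lemma C.2.** In both versions, $2F_j(Jw)\le\bar g_j(w)+o(1)$. Moreover, for each fixed $R$, uniformly over $\|\theta\|\le R$,

$$2F_j(\theta)\ge g_j(J^\top\theta)-o(1).$$

*Proof.* The first claim follows from $Jy_j\in Y_j$.

For the second, write the point of $Y_j$ nearest to $\theta-Jc_j$ as $G_jv$. Its norm is $O(1)$ because $0\in Y_j$. We have

$$J^\top G_jv=\sqrt d\,\langle u_j,v\rangle\,J^\top J\frac{y_j}{\|y_j\|}+J^\top G_j'(I-u_ju_j^\top)v.$$

For polytopes, we may take $\|v\|_1\le\|y_j\|/\sqrt d$, and the largest column norm of $J^\top G_j'$ is $O(\sqrt{\ln(2N_j)})=o(\sqrt d)$. For subspaces, (18) gives $\|v\|=O(d^{-1/2})$, and $\|J^\top G_j'\|_F=O(\sqrt{N_j})=o(\sqrt d)$.

In both cases $J^\top G_jv$ is within $o(1)$ of $\mathbb Ry_j$. Now apply $J^\top$, whose norm is $1+o(1)$, inside both terms of $2F_j(\theta)$. ∎

### C.3 The Hidden Coordinate Cannot Be Found

Let $Z_j$ be the learner's state after task $j$, and let $\hat\theta$ be its final output. We condition on its seed throughout. Information is measured in nats. The arguments use only that task $j$ is a function of $(\Gamma_{\le j},G_j)$.

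**Lemma C.3 (Polytopes).** If $\ln b=o(d)$ and $N_j=N=db$, then $|(J^\top\hat\theta)_\star|\le o(1)\|\hat\theta\|$.

*Proof.* Let experiment $j$ use $G_i'$ in place of $G_i$ for all $i\le j$. Experiment $0$ is the real one. In experiment $T$, the output is independent of the column $\Gamma e_\star$, so the claim holds there.

Compare experiments $j-1$ and $j$, conditionally on $(\Gamma_{\le j},Z_{j-1})$. This pair has the same law in both experiments and is independent of $\Gamma_{>j}$. The conditional marginals of $Z_j$ and of $\Gamma_{>j}$ also agree.

In experiment $j$, these two variables are conditionally independent. In experiment $j-1$, the vector $u_j$ is independent of $(G_j,Z_j)$, so

$$I(Z_j;\Gamma_{>j})=I(Z_j;G_ju_j)\le\frac1N\sum_{l\le N}I(Z_j;G_je_l)\le\frac{I(Z_j;G_j)}N\le\frac bN.$$

The second inequality uses the independence of the columns of $G_j$.

By Pinsker's inequality, the two laws of $(Z_j,\Gamma)$ are within total variation distance $d^{-1/2}$. Both experiments produce the output from $(Z_j,\Gamma)$ by the same randomized rule. Hence the laws of $(\hat\theta,\Gamma)$ in experiments $0$ and $T$ are within $Td^{-1/2}=o(1)$. ∎

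The subspace version needs an entropy estimate. We use the Donsker–Varadhan inequality $\mathbb E_P\varphi\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^{\varphi}$.

**Lemma C.4.** Let $G$ be a standard Gaussian $d\times N$ matrix with $N\le d$, and let $u$ be an independent uniform unit vector in $\mathbb R^N$. Let $Z$ be any finite-valued random variable, and put $D=I(Z;u\mid G)$. For every even $k$ with $2\le k\le N/4$,

$$I(Z;Gu)\le\frac{H(Z)}k+D+\frac{2d}N(D+k)+\sqrt{dN}.$$

*Proof.* Let $\mathbf u=(u_1,\dots,u_k)$ consist of conditionally independent copies of $u$ given $(G,Z)$. The number $D$ is the expected divergence of this conditional law of $u$ from the uniform law. So $I(G,Z;\mathbf u)\le kD$, and the differential entropy of $G$ satisfies

$$h(G\mid Z,\mathbf u)\ge\frac{dN}2\ln(2\pi e)-H(Z)-kD.\tag{19}$$

The $u_i$ are almost surely linearly independent. Orthonormalize them in order, and extend the result to an orthonormal basis $v_1,\dots,v_N$ that depends only on $\mathbf u$. For $i\le k$, let $a_i$ be the distance from $u_i$ to the span of its predecessors. By rotation invariance and the chain rule,

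$$h(G\mid Z,\mathbf u)=\sum_{i\le N}h(Gv_i\mid Gv_1,\dots,Gv_{i-1},Z,\mathbf u).$$

For $i\le k$, the vector $Gu_i$ equals $a_iGv_i$ plus a function of the conditioning variables. So the $i$-th term is at most

$$h(Gu\mid Z)+d\,\mathbb E\ln\frac1{a_i}=\frac d2\ln(2\pi e)-I(Z;Gu)+d\,\mathbb E\ln\frac1{a_i}.$$

For $i>k$, the term is at most $\frac d2\ln(2\pi)+\frac12\mathbb E\|Gv_i\|^2$. By (18),

$$\sum_{i>k}\mathbb E\|Gv_i\|^2\le dN-k(\sqrt d-\sqrt N)^2\le d(N-k)+2k\sqrt{dN}.$$

Comparing these bounds with (19) gives

$$I(Z;Gu)\le\frac{H(Z)}k+D+\sqrt{dN}+d\max_{i\le k}\mathbb E\ln\frac1{a_i}.$$

It remains to bound the last term. The squared distance $B$ from a uniform unit vector to a fixed $k$-dimensional subspace has the law $\mathrm{Beta}(\frac{N-k}2,\frac k2)$. Thus

$$\mathbb E\,B^{-N/4}=\prod_{l=1}^{k/2}\frac{N/2-l}{N/4-l}\le3^{k/2}\le e^k.$$

Condition on $(G,Z,u_1,\dots,u_{i-1})$, and enlarge the span of $u_1,\dots,u_{i-1}$ to dimension $k$. The Donsker–Varadhan inequality then gives $\frac N2\mathbb E\ln(1/a_i)\le D+k$. ∎

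**Lemma C.5 (Subspaces).** If $b=o(d^2)$, then the $N_j=o(d)$ can be chosen so that $|(J^\top\hat\theta)_\star|\le o(1)\|\hat\theta\|$.

*Proof.* Assume $b\ge1$, and put $k=2\lceil\sqrt b\,\rceil=o(d)$. Starting from $\iota_0=0$, define

$$N_j=\Big\lceil\sqrt{d(\iota_{j-1}+k)}\Big\rceil,\qquad \iota_j=\frac{2b}k+2\iota_{j-1}+\frac{2d}{N_j}(\iota_{j-1}+k)+\sqrt{dN_j}.$$

By induction over the fixed number of tasks, $N_j=o(d)$ and $\iota_j=o(d)$. Also $k\le N_j/4$ for large $d$.

We claim that $I(Z_j;\Gamma_{>j}\mid\Gamma_{\le j})\le\iota_j$. This is trivial for $j=0$. In the inductive step, all information quantities are conditional on $\Gamma_{\le j}$. The hypothesis and the chain rule give $I(Z_{j-1};\Gamma_{>j})\le\iota_{j-1}$.

Let $Z=(Z_{j-1},Z_j)$, so that $H(Z)\le2b$. The state $Z_j$ is a function of $(Z_{j-1},G_j)$. Given $\xi_j$, the pair $(G_j,u_j)$ is independent of $(Z_{j-1},\Gamma_{>j})$. Therefore

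$$I(Z;u_j\mid G_j)\le I(Z_{j-1};G_j,u_j)=I(Z_{j-1};\xi_j)\le\iota_{j-1},$$

$$I(Z;\Gamma_{>j}\mid\xi_j)=I(Z_{j-1};\Gamma_{>j}\mid\xi_j)\le\iota_{j-1}.$$

Now $I(Z_j;\Gamma_{>j})\le I(Z;\xi_j)+I(Z;\Gamma_{>j}\mid\xi_j)$. Apply Lemma C.4 to the first term for each value of $\Gamma_{\le j}$, and average. This proves the claim.

At time $T$ only the column $\Gamma e_\star$ is unreleased, and it is independent of $\Gamma_{\le T}$. So $I(\hat\theta;\Gamma e_\star)\le\iota_T$. Let $v=\hat\theta/\|\hat\theta\|$, with $v=0$ if $\hat\theta=0$. The Donsker–Varadhan inequality gives

$$\tfrac14\,\mathbb E\langle v,\Gamma e_\star\rangle^2\le\iota_T+\tfrac12\ln2=o(d).$$

Markov's inequality completes the proof. ∎

### C.4 Proof of Theorem 5.1

Take the template and the vector $w$ from Lemma C.1 with $\rho'=\rho$. Suppose no constant $c$ works. Then, along some sequence $d\to\infty$, there are successful learners with $\ln b=o(d)$ in case (a), or with $b=o(d^2)$ in case (b). Run them on the polytope stream or the subspace stream, respectively.

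With probability at least $1/2$, the output is $\rho$-competitive. On that event, Lemma C.2 gives

$$\sum_j2F_j(\hat\theta)\le\rho\sum_j2F_j(Jw)\le\rho\sum_j\bar g_j(w)+o(1).$$

Since $2F_j(\theta)\ge(1-\beta)\|\theta-Jc_j\|^2$, it follows that $\|\hat\theta\|$ is bounded by a constant, except with probability $o(1)$. Lemma C.3 or Lemma C.5 then gives $(J^\top\hat\theta)_\star=o(1)$. By Lemma C.2 and the continuity of $g_j$,

$$\sum_j2F_j(\hat\theta)\ge\min_{\theta_\star=0}\sum_jg_j(\theta)-o(1).$$

For large $d$, these two bounds contradict the strict inequality in Lemma C.1. ∎

### C.5 Proof of Theorem 5.2

Use the polytope version of the following template in $\mathbb R^2$. The first coordinate is released at time $2$, and the second is $\star$. Let $c_1=c_2=0$, $y_1=(1,1)$ and $y_2=e_\star$. Replace the second task by

$$2F_2(\theta)=M\big(\langle Je_1,\theta\rangle-1\big)^2,$$

with $H_2$ its exact Hessian. This task is a function of $\Gamma_{\le2}$, so Lemma C.3 still applies.

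The set $Y_1$ contains the segment from $0$ to $Jy_1$. By the calculation in (12), at the comparator $J(1,\frac{\kappa-1}{\kappa+1})^\top$ we have

$$2F_1+2F_2\le\frac2{\kappa+1}+o(1).$$

Suppose $\ln b=o(d)$. As in Appendix C.4, a $\rho$-competitive output is bounded and has $(J^\top\hat\theta)_\star=o(1)$. By Lemma C.2, its value of $2F_1+2F_2$ is at least

$$\min_{a\in\mathbb R}\Big\{\frac{\kappa+1}{2\kappa}a^2+M(a-1)^2\Big\}-o(1).$$

As $M\to\infty$, this minimum tends to $\frac{\kappa+1}{2\kappa}=K_\kappa\cdot\frac2{\kappa+1}$. For $\rho<K_\kappa$, a sufficiently large fixed $M$ therefore gives a contradiction. ∎
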